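\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}

\title{Optimal Accuracy of Differentially Private SGD\\ for Every Number of Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best accuracy of differentially private convex empirical risk minimization is known when the data may be read many times. Analytics systems can usually afford only a few passes, and Wu et al.\ asked what can be achieved in that case. We answer this question for smooth convex losses and every number of passes, up to logarithmic factors. With $m$ rows, dimension $d\ge\ln^7m$, smoothness $1\le\beta\le\sqrt d$ and $k$ passes, the minimax excess empirical risk is
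\[
\frac{b}{\varepsilon m}+\frac1m\Big(m\,\beta^{2^k-2}\,b^{2^k-1}\Big)^{1/(2^{k+1}-1)},
\]
capped at one. Here $b=d$ for pure privacy and $b=\sqrt d$ for approximate privacy. The second term shows that privacy and a pass limit interact: together they can cost polynomially more than the sum of their separate costs. The rate is attained by sequential scans of a table that is shuffled once, using SGD with output perturbation and $O(d\log m)$ words of state. The lower bound allows adaptive random access and unlimited memory. We also determine the rate when the order of the rows is public, and show that keeping the order secret helps.
\end{abstract}

\section{Introduction}

A learning algorithm inside a database scans a table and updates a small state. When the table is large, its cost is governed by the number of scans. Wu et al.~\cite{WLK17} designed differentially private stochastic gradient descent (SGD) for this setting. Their ``bolt-on'' method runs permutation-based SGD and adds noise to the result. For smooth convex losses they prove that one pass gives excess empirical risk $\tO(b/(\varepsilon\sqrt m))$, where $b=d$ under pure privacy and $b=\sqrt d$ under approximate privacy. With unlimited passes the optimum, due to Bassily, Smith and Thakurta (BST14~\cite{BST14}), is $\widetilde\Theta(b/(\varepsilon m))$.

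Wu et al.\ close by asking how private SGD behaves with a constant number of passes, and whether multiple passes of their method can match BST14. Later work covers the two ends of the range. One pass gives $\tO(1/\sqrt m+b/(\varepsilon m))$~\cite{FKT20}, and $\tO(m)$ gradient evaluations match BST14~\cite{WYX17,MN25}. These results do not say how accurate a private learner can be after one, two or three passes. The known lower bounds~\cite{WS16,MN25} do not separate one pass from two.

We determine the optimal accuracy for each number of passes. Write
\begin{equation}\label{eq:K}
K_k(b)=\Big(m\,\beta^{2^k-2}\,b^{2^k-1}\Big)^{1/(2^{k+1}-1)} .
\end{equation}
The minimax risk is the BST14 rate plus $K_k(b)/m$. Table~\ref{tab:rates} lists the first few cases. Our contributions are the following.

\begin{itemize}
\item We give an algorithm that attains this risk with exactly $k$ sequential scans of one random permutation. It optimizes by ordinary SGD on linearly shifted losses, followed by output perturbation. The shifts come from a new gradient estimator, which reuses the previous scan and still leaves the unread rows in uniformly random order.
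\item We prove a matching lower bound for all private algorithms that make $km$ row visits, in any adaptive order. It shows that the costs of privacy and of few passes are not additive, and it determines when $k$ passes match BST14.
\item We determine the minimax risk of algorithms that remain private when their row order is published, as those of~\cite{WLK17} do. For them $K_k(b)$ becomes $K_k(b/\varepsilon)$. So a secret shuffle improves accuracy, even though every row is read.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{c||c|c}
\hline
Passes & $(\varepsilon,\delta)$-privacy & $\varepsilon$-privacy\\ \hline
1 & $d^{1/6}m^{-2/3}$ & $d^{1/3}m^{-2/3}$\\
2 & $\beta^{2/7}d^{3/14}m^{-6/7}$ & $\beta^{2/7}d^{3/7}m^{-6/7}$\\
3 & $\beta^{2/5}d^{7/30}m^{-14/15}$ & $\beta^{2/5}d^{7/15}m^{-14/15}$\\ \hline
\end{tabular}
\caption{The term $K_k(b)/m$ that a pass limit adds to the BST14 rate.}
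\label{tab:rates}
\end{table}

Section~\ref{sec:prelim} defines the model and states the main theorem. Section~\ref{sec:upper} presents and analyzes the algorithm. Section~\ref{sec:lower} gives the lower bound and treats public orders. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Convex ERM.}
Let $\W$ be the unit Euclidean ball of $\R^d$, and let $\Pi$ be the projection onto it. A \emph{loss} is a convex, $\beta$-smooth function on $\R^d$ whose gradient has norm at most $1$ on $\W$. A \emph{table} is a tuple $S=(\ell_1,\dots,\ell_m)$ of losses. Its empirical risk is $L_S=\frac1m\sum_j\ell_j$, and the \emph{excess risk} of $w\in\W$ is $L_S(w)-\min_\W L_S$. For radius $R$ and Lipschitz constant $L$, replace $\beta$ by $\beta R/L$ and multiply all risks by $LR$.

\begin{lemma}[\cite{Nesterov04,HRS16}]\label{lem:smooth}
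Let $f$ be convex and $\beta$-smooth on $\R^d$. Then
\[
\|\nabla f(u)-\nabla f(v)\|^2\le2\beta\big(f(u)-f(v)-\ip{\nabla f(v)}{u-v}\big),
\]
and the map $w\mapsto\Pi(w-\eta\nabla f(w))$ is $1$-Lipschitz for $0\le\eta\le2/\beta$.
\end{lemma}

\noindent\textbf{Passes.}
We count row accesses, as one does for a table on disk.

\begin{definition}[$k$-Pass Algorithm]
In a \emph{visit}, an algorithm chooses a row $j$ and queries the value and gradient of $\ell_j$ at up to $m$ points of $\W$. A \emph{$k$-pass algorithm} makes at most $km$ visits and outputs a point of $\W$. All choices may be adaptive and randomized. Memory and computation are unrestricted.
\end{definition}

\noindent\textbf{Differential Privacy.}
Two distributions are \emph{$(\varepsilon,\delta)$-close} if each gives every event at most $e^\varepsilon$ times the probability given by the other, plus $\delta$. An algorithm is \emph{$(\varepsilon,\delta)$-private} if its outputs on any two tables that differ in one row are $(\varepsilon,\delta)$-close. Both parameters add under adaptive composition~\cite{DR14}.

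\begin{lemma}[Output Perturbation~\cite{CMS11,DR14}]\label{lem:noise}
Let $\|v-v'\|\le\Delta<\lambda$. If $\kappa$ has density proportional to $e^{-\|\kappa\|/\lambda}$, then $v+\kappa$ and $v'+\kappa$ are $(\Delta/\lambda,0)$-close, and $\E\|\kappa\|^2=d(d+1)\lambda^2$. If $\kappa\sim\mathcal N(0,c^2\lambda^2I)$ with $c^2>2\ln(1.25/\delta')$, they are $(\Delta/\lambda,\delta')$-close.
\end{lemma}

\noindent\textbf{Parameters.}
Throughout, $m$ exceeds an absolute constant, and
\[
\ln^7m\le d\le m^2,\qquad1\le\beta\le\sqrt d,\qquad0<\varepsilon\le1 .
\]
Either $\delta=0$ and $b=d$, or $m^{-10}\le\delta\le m^{-2}$ and $b=\sqrt d$. In both cases $\beta\le b$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. A tilde hides a power of $\ln m$ with an absolute exponent.

\begin{theorem}[\cite{BST14}, Section 5.1]\label{thm:bst}
Every $(\varepsilon,\delta)$-private algorithm has expected excess risk $\tOm(\min\{1,b/(\varepsilon m)\})$ on some table of linear losses.
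\end{theorem}

\noindent\textbf{Main Result.}
Let $\mathcal R_k$ be the infimum, over $(\varepsilon,\delta)$-private $k$-pass algorithms, of the worst-case expected excess risk.

\begin{theorem}\label{thm:main}
For every integer $k\ge1$,
\[
\mathcal R_k=\widetilde\Theta\left(\min\left\{1,\ \frac b{\varepsilon m}+\frac{K_k(b)}m\right\}\right).
\]
\end{theorem}

The two directions are Theorems~\ref{thm:upper} and~\ref{thm:lower}. Comparing the two terms gives the threshold for matching BST14.

\begin{corollary}
For fixed $k$, the BST14 rate is attainable in $k$ passes, up to logarithmic factors, if and only if $m=\tO\big(\varepsilon\beta^2(b/(\beta\varepsilon^2))^{2^k}\big)$.
\end{corollary}

For example, with $\beta=\varepsilon=1$ and approximate privacy, one pass suffices up to about $m=d$, two passes up to $m=d^2$, and three passes up to $m=d^4$.

\begin{corollary}
Fix $k$ and $0<c<2^{-k}$. Let $\beta=\varepsilon=1$, $\delta=0$ and $d=\lceil m^c\rceil$. Then $\mathcal R_k$ exceeds, by a factor $m^{\Omega(1)}$, the sum of the minimax risk with privacy alone and the minimax risk with the pass limit alone.
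\end{corollary}
\begin{proof}
With privacy alone the risk is $\tO(d/m)$. With the pass limit alone it is $\tO((\sqrt d+K_k(\sqrt d))/m)$, since one may run the approximately private algorithm. Both are polynomially smaller than $K_k(d)/m$.
\end{proof}

If $k\ge\log_2\log_2m$, then $K_k(b)\le2b$. By Theorem~\ref{thm:bst} and monotonicity in $k$, we may therefore assume $k\le\lceil\log_2\log_2m\rceil$. Abbreviate $K_k=K_k(b)$ and put $\theta_*=b/K_k$. Rearranging \eqref{eq:K} and using $\beta\le b$ gives
\begin{equation}\label{eq:theta}
K_k=\theta_*\beta\Big(\frac m{\beta^2\theta_*}\Big)^{2^{-k}},
\qquad
\theta_*^{\,2^{k+1}-1}\ge\frac{b^2}m .
\end{equation}
In particular $\theta_*\ge m^{-1/3}$. If $\theta_*\le1$, then $b\le\sqrt m$ and $K_k\le(bm)^{1/3}\le\sqrt m$.

\section{Private SGD with $k$ Passes}\label{sec:upper}

Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} proves privacy first and convergence second.

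\subsection{Algorithms}\label{sec:alg}

\noindent\textbf{Blocks.}
We draw one uniform permutation $\pi$, keep it secret, and write $f_p=\ell_{\pi(p)}$ for the loss at \emph{position} $p$. Let $P=\lceil\log_2m\rceil$, and let $\theta$ be the largest power of two not exceeding $\min\{\theta_*,1/4\}$. Take the cut points
\[
\lfloor m2^{-j}\rfloor\quad(j\ge1,\ m2^{-j}\ge4P),
\qquad
m-\lfloor m2^{-j}\rfloor\quad(j\ge2,\ 2^{-j}\ge\theta),
\]
sort them as $n_1<\dots<n_J$, and put $n_0=0$. Block $B_i$ consists of the positions in $(n_{i-1},n_i]$ and has size $s_i$. Let $U_i$ be the set of positions after $n_i$. We call $i$ a \emph{head} index if $n_i\le m/2$, and a \emph{tail} index otherwise. Up to rounding, block sizes first double and then halve. Thus $J=O(\log m)$ and
\begin{equation}\label{eq:blocks}
\begin{gathered}
s_i\ge P,\qquad s_1\asymp P,\qquad s_{i+1}\asymp s_i,\qquad|U_i|\gtrsim s_i,\\
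n_i\asymp s_i\ \text{ in the head},\qquad|U_i|\asymp s_i\gtrsim\theta m\ \text{ in the tail},\qquad s_J\asymp\theta m .
\end{gathered}
\end{equation}

\noindent\textbf{Comparisons.}
For nonempty sets $A,A'$ of positions, define
\[
\nabla_A(w)=\frac1{|A|}\sum_{p\in A}\nabla f_p(w),\qquad C_{A,A'}(w)=\nabla_A(w)-\nabla_{A'}(w).
\]
Summation by parts gives, for every $i$ and $w$,
\begin{equation}\label{eq:identity}
\nabla L_S(w)=\nabla_{B_i}(w)+\sum_{l<i}\frac{n_l}m\,C_{B_l,B_{l+1}}(w)+\frac{|U_i|}m\,C_{U_i,B_i}(w).
\end{equation}
The algorithm evaluates the terms of this identity at different points, which we call \emph{anchors}. The anchor $y_{t,i}$ is available when pass $t$ enters block $i$. Our estimator is
\begin{equation}\label{eq:G}
G_{t,i}=\nabla_{B_i}(y_{t,i})+\sum_{l<i}\frac{n_l}m\,C_{B_l,B_{l+1}}(y_{t,l})+\frac{|U_i|}m\,C_{U_i,B_i}(y_{t-1,i}).
\end{equation}
The last term comes from the previous pass and is omitted when $t=1$.

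\noindent\textbf{Noise.}
The algorithm perturbs at most $Q=kJ(P+1)$ vectors. Each such vector $v$ has deterministic bounds $\Delta_1,\dots,\Delta_m$: with all earlier perturbed vectors held fixed, changing the loss at position $p$ moves $v$ by at most $\Delta_p$. The procedure $\textsc{Release}(v)$ adds the noise of Lemma~\ref{lem:noise} with
\begin{equation}\label{eq:lambda}
\lambda=Q\max\Big\{\max_p\Delta_p,\ \frac{15}{\varepsilon m}\sum_p\Delta_p\Big\}.
\end{equation}
It uses the first distribution if $\delta=0$. Otherwise it uses the Gaussian with $c^2=4\ln(2.5Q/\delta)$. In both cases $\E\|\kappa\|^2\le(\tilde b\lambda)^2$, where $\tilde b=2d$ or $\tilde b=c\sqrt d$ respectively, so $\tilde b=\tO(b)$.

For $G_{t,i}$ we take $\Delta_p=4n_l/(ms_l)$ on $B_l$ for $l<i$, $\Delta_p=6/s_i$ on $B_i$, and $\Delta_p=2/m$ on $U_i$. By \eqref{eq:blocks},
\begin{equation}\label{eq:sens}
\max_p\Delta_p\lesssim1/s_i,\qquad\sum_p\Delta_p\lesssim J .
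\end{equation}

\noindent\textbf{Accuracy Targets.}
Step sizes are set from bounds that are fixed in advance. Let $\rho=b/(\varepsilon m)$. For $0\le t\le k$ define
\[
M_t=\max\Big\{\beta\Big(\frac m{\beta^2\theta}\Big)^{2^{-t}},\ \frac b{\theta^2}\Big\},
\qquad
u_{t,i}=\begin{cases}M_t/s_i&\text{in the head},\\ M_ts_i/m^2&\text{in the tail}.\end{cases}
\]
Set $u_{t,J+1}=u_{t,J}$ and $\bar T_{t,i}=\Gamma(u_{t,i}+\rho)$. The factor $\Gamma=\tO(1)$ is fixed in Lemma~\ref{lem:induction}.

\begin{algorithm}[ht]
\caption{Private SGD on One Block}\label{alg:block}
\begin{algorithmic}[1]
\Require Block $B$ of size $s$, anchor $y$, vector $g$, bound $\bar T$.
\Function{BlockSGD}{$B,y,g,\bar T$}
\State $n\gets\lfloor s/P\rfloor$,\quad $\nu\gets4Q\tilde b\,(1+15s/(\varepsilon m))$,\quad $\eta\gets1/(4\beta+\nu+\sqrt{\beta s\bar T})$,\quad $x\gets y$
\For{$j=1,\dots,P$}
\State $\eta_j\gets2^{-j}\eta$,\quad $x_1\gets x$
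\For{$\tau=1,\dots,n$, with $q$ the next position of $B$}
\State $x_{\tau+1}\gets\Pi\big(x_\tau-\eta_j(\nabla f_q(x_\tau)-\nabla f_q(y)+g)\big)$
\EndFor
\State $\bar x_j\gets\frac1n\sum_{\tau=1}^nx_\tau$
\State $x\gets\Pi(\textsc{Release}(\bar x_j))$, with $\Delta_q=4\eta_j$ on these $n$ positions and $0$ elsewhere
\EndFor
\State \Return $x$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Private $k$-Pass SGD}\label{alg:main}
\begin{algorithmic}[1]
\State Shuffle the table once.
\For{$t=1,\dots,k$}
\State $y_{t,1}\gets0$,\quad $y_{t,2}\gets0$
\For{$i=1,\dots,J-1$}
\State $g_{t,i}\gets\textsc{Release}(G_{t,i})$ \Comment{at the end of block $i$}
\State $y_{t,i+2}\gets\textsc{BlockSGD}(B_{i+1},y_{t,i},g_{t,i},\bar T_{t,i})$ \Comment{during block $i+1$}
\EndFor
\EndFor
\State \Return $y_{k,J+1}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:block} is the phased output perturbation of Feldman, Koren and Talwar~\cite{FKT20}, run with a control variate as in~\cite{JZ13}. Algorithm~\ref{alg:main} needs one sequential scan for each $t$. During that scan it accumulates, for each anchor $y_{t,l}$, the gradient sums over $B_l$, $B_{l+1}$ and $U_l$. This takes $O(\log m)$ gradients per visit and $O(d\log m)$ words of state.

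\subsection{Analysis}\label{sec:analysis}

Proofs not given in this section are in the appendix.

\noindent\textbf{Overview of the Analysis.}
Suppose the last $\theta m$ rows of a pass are unread, and were summarized in the previous pass at a point of excess risk $A/m$. Their stale gradients cause an error of about $\sqrt{\theta\beta A}/m$. So each pass maps $A$ to $\sqrt{\theta\beta A}$, starting from $A=m/\beta$. A small $\theta$ speeds this up. However, the last $\theta m$ rows must also support a private run of SGD, whose error is $b/(\theta m)$. The two effects balance at $\theta=\theta_*$.

The main difficulty is that rows read in an earlier pass are no longer fresh samples. The estimator \eqref{eq:G} removes it. In every pass, $y_{t,i}$ depends on the rows from block $i$ onward only through symmetric sums. Those rows are therefore still in uniformly random order given the anchor. This lets us track the error on the last row of the table. Privacy then converts that error into empirical risk.

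\subsubsection{Privacy}

A mechanism on ordered tables has \emph{profile} $(\varepsilon_1,\dots,\varepsilon_m;\delta_0)$ if changing position $p$ always gives $(\varepsilon_p,\delta_0)$-close outputs.

\begin{lemma}[Shuffling]\label{lem:shuffle}
Consider a profile with $\max_p\varepsilon_p\le1$ and $\bar\varepsilon=\frac1m\sum_p\varepsilon_p\le1/15$. Let $w$ be the output of the mechanism on a uniformly random order $\pi$.
\begin{enumerate}
\item[(a)] The output $w$ is $(15\bar\varepsilon,2\delta_0)$-private.
\item[(b)] For any fixed functions $\phi_1,\dots,\phi_m$ with values in $[0,6]$,
\[
\E\,\frac1m\sum_j\phi_j(w)\le e^2\,\E\,\phi_{\pi(m)}(w)+24\delta_0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Swapping two positions gives $(2,4\delta_0)$-close outputs.

For (a), fix an event and two tables that differ in one row. Let $H_p$ and $H'_p$ be the probabilities of the event when that row is placed at position $p$, and let $H$ and $H'$ be their averages over $p$. Then $H_p\le(1+2\varepsilon_p)H'_p+\delta_0$. Swapping gives $H'_p\le e^2H'_q+4\delta_0$ for every $q$, so $H'_p\le e^2H'+4\delta_0$. Hence
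\[
H\le H'+2\bar\varepsilon(e^2H'+4\delta_0)+\delta_0\le e^{15\bar\varepsilon}H'+2\delta_0 .
\]
For (b), swap positions $p$ and $m$ and integrate the tail probabilities of $\phi_{\pi(p)}(w)$. This gives $\E\phi_{\pi(p)}(w)\le e^2\E\phi_{\pi(m)}(w)+24\delta_0$. Now average over $p$.
\end{proof}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-private.
\end{theorem}
\begin{proof}
All anchors are functions of earlier releases, so the bounds $\Delta_p$ for $G_{t,i}$ can be read from \eqref{eq:G}. In a phase of Algorithm~\ref{alg:block}, the changed row is used at most once, and it separates the two runs by at most $4\eta_j$. Later updates are gradient steps on convex $\beta$-smooth functions. By Lemma~\ref{lem:smooth} they do not increase the separation. This is the sensitivity argument of~\cite{WLK17}.

By \eqref{eq:lambda}, one release has privacy loss at most $1/Q$ at each position and at most $\varepsilon/(15Q)$ on average, with additive term $\delta/(2Q)$. Composition gives a profile with $\max_p\varepsilon_p\le1$, $\bar\varepsilon\le\varepsilon/15$ and $\delta_0=\delta/2$. Apply Lemma~\ref{lem:shuffle}(a).
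\end{proof}

\subsubsection{Convergence of Optimization}

Fix a minimizer $w^*$ of $L_S$ on $\W$. For each position $p$ define
\[
\varphi_p(w)=f_p(w)-f_p(w^*)-\ip{\nabla f_p(w^*)}{w-w^*}+\ip{\nabla L_S(w^*)}{w-w^*}.
\]
These functions are convex, and their average is the excess risk. The last inner product is nonnegative on $\W$. Hence, on $\W$,
\begin{equation}\label{eq:phi}
0\le\varphi_p\le6,\qquad\|\nabla\varphi_p\|\le3,\qquad\|\nabla f_p(w)-\nabla f_p(w^*)\|^2\le2\beta\varphi_p(w).
\end{equation}
Let $\F_p$ be generated by $\pi(1),\dots,\pi(p)$ and all the noise vectors. The \emph{test error} of a random point $y\in\W$ is $T(y)=\E\varphi_m(y)$. If $y$ is $\F_p$-measurable, then $T(y)=\E\varphi_q(y)$ for every $q>p$.

\begin{lemma}[Freshness]\label{lem:fresh}
In every pass, $y_{t,i}$ is $\F_{n_{i-1}}$-measurable and $g_{t,i}$ is $\F_{n_i}$-measurable.
\end{lemma}
\begin{proof}
Use induction on $t$ and then on $i$. The set of rows that occupy $U_i$ is determined by $\F_{n_i}$, and so is the function $\nabla_{U_i}$. Thus \eqref{eq:G} is $\F_{n_i}$-measurable. The point $y_{t,i+2}$ uses in addition only the rows of $B_{i+1}$.
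\end{proof}

The next lemma says that a comparison made at a good anchor is close to the same comparison at $w^*$.

\begin{lemma}[Comparisons]\label{lem:compare}
Let $y\in\W$ be $\F_p$-measurable. Let $A,A'$ be fixed sets of positions after $p$, each of size at least $s\ge1$. Then
\[
\E\|C_{A,A'}(y)-C_{A,A'}(w^*)\|\le\sqrt{8\beta T(y)/s},
\qquad
\E\|C_{A,A'}(w^*)\|\le2/\sqrt s .
\]
\end{lemma}

SGD on a block needs its updates to have nearly the right mean at the single point $w^*$.

\begin{lemma}[One Block]\label{lem:block}
Let $B=\{p+1,\dots,p+s\}$ with $s\ge P$. Let $y\in\W$ and $g$ be $\F_p$-measurable, with $T(y)\le\bar T$. Suppose that for every $q\in B$ the set $A=\{q,\dots,m\}$ satisfies
\begin{equation}\label{eq:zeta}
\E\|g-\nabla_A(y)+\nabla_A(w^*)-\nabla L_S(w^*)\|\le\zeta .
\end{equation}
Then the output of Algorithm~\ref{alg:block} has test error $\tO\big(\zeta+\sqrt{\beta\bar T/s}+b/s+\rho\big)$.
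\end{lemma}

\begin{lemma}[All Anchors]\label{lem:induction}
There is $\Gamma=\tO(1)$ such that $T(y_{t,i})\le\bar T_{t,i}$ for all $1\le t\le k$ and $1\le i\le J+1$.
\end{lemma}

\begin{theorem}\label{thm:upper}
On every table, Algorithm~\ref{alg:main} has expected excess risk $\tO(b/(\varepsilon m)+K_k/m)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:shuffle}(b), the expected excess risk is at most $e^2T(y_{k,J+1})+12\delta$. By Lemma~\ref{lem:induction} and $s_J\asymp\theta m$, this is $\tO(\theta M_k/m+\rho)$. Finally, \eqref{eq:theta} and the choice of $\theta$ give $\theta M_k\le\max\{2K_k,8b\}$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Every $(\varepsilon,\delta)$-private $k$-pass algorithm has expected excess risk $\tOm(\min\{1,\ b/(\varepsilon m)+K_k/m\})$ on some table.
\end{theorem}

We hide a mean estimation problem behind $k$ secret directions. Each direction is split into random shares, and it stays hidden until all but a $\theta_*$ fraction of the table has been visited. The shares of a direction become visible only after the previous direction has been found. The algorithm thus reaches the mean estimation problem with about $k\theta_*m$ visits left. These are too few to solve it privately.

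\subsection{The Hard Instance}

\noindent\textbf{Sizes.}
Put
\[
h=\frac1{16\sqrt{k+1}},\qquad D=\Big\lfloor\frac d{k+1}\Big\rfloor,\qquad a=\min\Big\{\beta,\frac{h\sqrt D}{\ln m}\Big\},\qquad r=\lceil\theta_*m\rceil .
\]
Let $n_*=\lfloor h\sqrt D/\ln m\rfloor$ if $\delta>0$, and $n_*=\lfloor h^2D/(16\ln m)\rfloor$ if $\delta=0$. Then $a\ge1$ and $\ln^2m\le n_*\le b$. Define
\[
\Lambda=\max\Big\{\frac{128\beta}{h^2a},\ \frac{4kb}{n_*}\Big\}=\tO(1),\qquad K=\lfloor K_k/\Lambda\rfloor .
\]
If $K<b$, Theorem~\ref{thm:lower} follows from Theorem~\ref{thm:bst}. So assume $K\ge b$. Then $\theta_*\le1/\Lambda$, and \eqref{eq:theta} gives $K\le\sqrt m$ and $r\le2\theta_*m$.

Let $\gamma=h^2\theta_*a/128$ and $\alpha_t=\gamma(m/(a\gamma))^{2^{-t}}$, so that $\alpha_t^2=\gamma\alpha_{t-1}$. By \eqref{eq:theta},
\[
\alpha_k\ge\frac{\gamma}{\theta_*\beta}K_k\ge K\ge b\ge128\gamma .
\]
Hence the $\alpha_t$ decrease, and $\alpha_t/\alpha_{t-1}=\gamma/\alpha_t\le1/128$ for $1\le t\le k$. For $t<k$ set $N_t=\lceil a\alpha_t\rceil$ and $A_t=N_t/a\in[\alpha_t,2\alpha_t]$. Set $N_k=A_k=K$. Then $N_0=m$, and for $1\le t\le k$,
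\begin{equation}\label{eq:sizes}
K\le A_t\le A_{t-1}/64,\qquad 32A_t^2\le h^2\theta_*N_{t-1}.
\end{equation}

\noindent\textbf{Random Choices.}
Draw the following independently.
\begin{itemize}
\item Uniform sets $I_t\subseteq[m]$ of size $N_t$, for $0\le t\le k$.
\item Directions $v_1,\dots,v_k\sim\mathcal N(0,I/D)$ in $\R^D$.
\item For $t<k$ and $j\in I_t$, vectors $\xi_{t,j}\sim\mathcal N(0,I/D)$. Let $\bar\xi_t$ be their average over $j$.
\item A uniform $\mu\in[-D^{-1/2},D^{-1/2}]^D$, and then, for $j\in I_k$, independent $z_j\in\{\pm D^{-1/2}\}^D$ with independent coordinates and mean $\mu$. Let $\bar z$ be their average.
\end{itemize}
The \emph{shares} of level $t<k$ are
\[
g_{t,j}=\xi_{t,j}-\bar\xi_t+\frac{2A_{t+1}}{N_t}\,v_{t+1},\qquad\text{so that}\qquad\sum_{j\in I_t}g_{t,j}=2A_{t+1}v_{t+1}.
\]
By \eqref{eq:sizes}, each share is a centered Gaussian with covariance at most $I/D$. Call a probability \emph{negligible} if it is $e^{-\Omega(\ln^2m)}$. In the losses below, any direction or share of norm above $2$ is rescaled to norm $2$. This happens with negligible probability.

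\noindent\textbf{Losses.}
Write $w=(w_1,\dots,w_{k+1})$ with $w_t\in\R^D$, ignoring unused coordinates. Let $\psi(s)=\max_{0\le u\le h}(us-u^2/2)$. This function is convex and $1$-smooth, and it vanishes for $s\le0$. It is at least $hs-h^2/2$, with equality for $s\ge h$. For $j\in I_t$ define the \emph{gate}
\[
\Psi_{t,j}(w)=\begin{cases}
-h\ip{g_{0,j}}{w_1}&t=0,\\
a^{-1}\psi\big(\ip{v_t}{w_t}-4h-a\ip{g_{t,j}}{w_{t+1}}\big)&0<t<k,\\
\psi\big(\ip{v_k}{w_k}-4h-h\ip{z_j}{w_{k+1}}\big)&t=k .
\end{cases}
\]
With $\omega=1/(16(k+1))$, the loss of row $j$ is
\[
\ell_j(w)=\frac14\sum_{t=1}^{k+1}(\|w_t\|-8h)_+^2+\omega\sum_{t:\,j\in I_t}\Psi_{t,j}(w).
\]
The first term is a quarter of the squared distance to a convex set containing $0$. It is $\frac12$-smooth, and its gradient has norm at most $\frac12$ on $\W$. Each gate is convex, $8a$-smooth and $3h$-Lipschitz. So $\ell_j$ is a valid loss, and it remains valid if $z_j$ is replaced by $0$.

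\subsection{Analysis}

The first lemma shows that a good output must correlate with $\bar z$.

\begin{lemma}[Gap]\label{lem:gap}
Except with negligible probability, every $w\in\W$ has excess risk at least
\[
\frac{\omega h^2K}m\big(8h\|\bar z\|-\ip{\bar z}{w_{k+1}}\big).
\]
\end{lemma}

For $1\le t\le k$, call a point $w$ \emph{$t$-hot} if $\ip{v_t}{w_t}\ge2h$, or if $t<k$ and $a|\ip{g_{t,j}}{w_{t+1}}|\ge h$ for some $j\in I_t$. All gates of level $t$ vanish near a point of $\W$ that is not $t$-hot. In the \emph{censored run} of an algorithm, the gates of each level $t$ are left out of all answers during the first $t(m-r)$ visits.

\begin{lemma}[Delay]\label{lem:delay}
Except with negligible probability, the censored run has the following properties.
\begin{enumerate}
\item[(a)] For each $t\ge1$, no query in the first $t(m-r)$ visits is $t$-hot. Consequently the censored run equals the true run with the same coins.
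\item[(b)] At most $n_*$ rows of $I_k$ are visited after visit $k(m-r)$.
\end{enumerate}
\end{lemma}

A private algorithm that sees so few of the $z_j$ cannot correlate with their mean, however small $\varepsilon$ is.

\begin{lemma}[Few Reads]\label{lem:reads}
The output $\hat w$ of a private $k$-pass algorithm satisfies $\E\ip\mu{\hat w_{k+1}}\le h$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\E\|\bar z\|\ge\E\|\mu\|\ge\E\|\mu\|^2=1/3$ and $\E\|\bar z-\mu\|\le K^{-1/2}\le h$. Lemma~\ref{lem:reads} therefore gives
\[
\E\big[8h\|\bar z\|-\ip{\bar z}{\hat w_{k+1}}\big]\ge2h/3 .
\]
The expression in brackets is at most $2$, and excess risk is nonnegative. By Lemma~\ref{lem:gap}, the expected excess risk is at least $\omega h^3K/(2m)=\tOm(K_k/m)$. Some fixed table attains this value. Theorem~\ref{thm:bst} supplies the other term.
\end{proof}

\subsection{Extension to Public Orders}

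Wu et al.\ prove privacy separately for each value of the permutation. Accordingly, say that an algorithm has a \emph{public schedule} if its sequence of visited rows is drawn independently of the data, and it is $(\varepsilon,\delta)$-private conditionally on that sequence.

\begin{theorem}\label{thm:public}
The minimax excess risk of $k$-pass algorithms with a public schedule is
\[
\widetilde\Theta\left(\min\left\{1,\ \frac b{\varepsilon m}+\frac{K_k(b/\varepsilon)}m\right\}\right).
\]
\end{theorem}

For example, with one pass and $m\ge b^2/\varepsilon^3$, publishing the order raises the optimal risk by a factor $\widetilde\Theta(\varepsilon^{-1/3})$.

\section{Related Work}\label{sec:related}

Output perturbation for ERM goes back to Chaudhuri, Monteleoni and Sarwate~\cite{CMS11}. Wu et al.~\cite{WLK17} applied it to SGD through the stability bounds of~\cite{HRS16}, and Lowy and Razaviyayn~\cite{LR21} treat general solvers. Feldman, Koren and Talwar~\cite{FKT20} apply it in phases and obtain the optimal population risk in one pass. Choquette-Choo, Ganesh and Thakurta~\cite{CGT24} do so with large batches. Population risk has an unavoidable term $1/\sqrt m$, which hides the effects studied here.

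For empirical risk, Wang, Ye and Xu~\cite{WYX17} give private variance-reduced methods. The closest earlier result is that of Menart and Nikolov~\cite{MN25}. They show that excess risk $\alpha$ for smooth losses takes $\widetilde\Theta(\sqrt d/\alpha+\min\{\alpha^{-2},m\})$ gradient queries under approximate privacy. Their logarithmic slack is in the number of queries. Ours is in the risk, with the number of passes fixed exactly. The idea that a private algorithm must read about $\sqrt d$ informative rows underlies their lower bound and our Lemma~\ref{lem:reads}. We prove that lemma by fingerprinting~\cite{BUV14,DSSUV15} and packing~\cite{HT10}.

Without privacy, Song, Jiang and Ma~\cite{SJM20} found the doubly exponential approach to accuracy $1/m$. Each of their epochs combines a full gradient with a separate phase of sampling with replacement. Shamir~\cite{Shamir16} analyzes sampling without replacement, and Frostig et al.~\cite{FGKS15} use growing blocks in one pass. The chained comparisons in \eqref{eq:G} are related to recursive gradient estimators~\cite{NLST17}.

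Hiding random directions behind flat regions is a standard lower bound technique; see Woodworth and Srebro~\cite{WS16}. Zhou~\cite{Zhou26} uses an oracle censored on a fixed schedule for nonconvex finite sums. Lemma~\ref{lem:shuffle} is an elementary instance of two known principles: shuffling amplifies privacy~\cite{EFMRTT19}, and privacy controls generalization~\cite{DFHPRR15}.

\section{Conclusion and Future Work}\label{sec:conclusion}

For smooth convex losses, we have determined up to logarithmic factors the accuracy of private learning with any given number of passes. Sequential scans, ordinary SGD updates and output perturbation suffice to attain it.

Several questions remain. Our algorithm perturbs polylogarithmically many vectors, so the theorem does not describe the original method of~\cite{WLK17}, which perturbs one. For $\beta>\sqrt d$, including nonsmooth losses, the lower bound holds with $\sqrt d$ in place of $\beta$, but we have no matching algorithm. We have not treated strongly convex losses. Finally, the logarithmic factors are not optimized, and we have not evaluated the algorithm empirically.

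\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:compare}}

Condition on $\F_p$. The vectors $X_q=\nabla f_q(y)-\nabla f_q(w^*)$, $q>p$, form a fixed collection in uniformly random order. Let $\bar X$ be their mean and $V$ the mean of their squared norms. By the variance formula for sampling without replacement, the average of the $X_q$ over $A$ is within $\sqrt{V/s}$ of $\bar X$ in root mean square. The same holds for $A'$. By \eqref{eq:phi}, $\E V\le2\beta T(y)$. The triangle and Jensen inequalities give the first bound. For the second, take $X_q=\nabla f_q(w^*)$, for which $V\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

Put $\bar x_0=w^*$. Consider phase $j$, and let $u=\bar x_{j-1}$. At step $\tau$, which uses position $q$, write $d_\tau=\nabla f_q(x_\tau)-\nabla f_q(y)$. The optimality condition of the projection gives
\[
2\eta_j\ip{d_\tau+g}{x_{\tau+1}-u}\le\|x_\tau-u\|^2-\|x_{\tau+1}-u\|^2-\|x_\tau-x_{\tau+1}\|^2 .
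\]
Applying Young's inequality to $\ip{d_\tau}{x_\tau-x_{\tau+1}}$, we get
\begin{equation}\label{eq:step}
\ip{d_\tau+g}{x_\tau-u}\le\frac{\|x_\tau-u\|^2-\|x_{\tau+1}-u\|^2}{2\eta_j}+\frac{\eta_j}2\|d_\tau\|^2+\ip g{x_\tau-x_{\tau+1}} .
\end{equation}
Now
\[
d_\tau+g=\nabla\varphi_q(x_\tau)+\big[g-\nabla f_q(y)+\nabla f_q(w^*)-\nabla L_S(w^*)\big].
\]
Given $\F_{q-1}$, the mean of the bracket is the vector in \eqref{eq:zeta}. The points $x_\tau$ and $u$ are $\F_{q-1}$-measurable and at distance at most $2$. By convexity of $\varphi_q$, the left side of \eqref{eq:step} has expectation at least $T(x_\tau)-T(u)-2\zeta$.

By \eqref{eq:phi}, $\E\|d_\tau\|^2\le4\beta(T(x_\tau)+\bar T)$. The last terms of \eqref{eq:step} telescope to at most $2\|g\|$, and $\E\|g\|\le\zeta+3$ by \eqref{eq:zeta}. Averaging over $\tau$ and using the convexity of $\varphi_m$,
\[
(1-2\beta\eta_j)\,T(\bar x_j)\le T(\bar x_{j-1})+\frac{\E\|x_1-u\|^2}{2\eta_jn}+2\beta\eta_j\bar T+4\zeta+\frac6n .
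\]
For $j=1$ we have $\|x_1-u\|^2\le4$. For $j>1$, the point $x_1$ is the projection of $u$ plus noise, so \eqref{eq:lambda} gives $\E\|x_1-u\|^2\le(\eta_{j-1}\nu)^2$. Also $T(\bar x_0)=0$ and $\prod_j(1-2\beta\eta_j)\ge1-2\beta\eta\ge\frac12$. Unrolling the recursion yields
\[
T(\bar x_P)\le2\Big(\frac4{\eta n}+\frac{\eta\nu^2}n+2\beta\eta\bar T+4P\zeta+\frac{6P}n\Big).
\]
The last release adds at most $3\eta_P\nu\le3/m$, because $\varphi_m$ is $3$-Lipschitz on $\W$. To finish, substitute the value of $\eta$ and use $n\ge s/(2P)$, $\beta\le b$ and $\nu/s=\tO(b/s+\rho)$. \qed

\subsection{Proof of Lemma~\ref{lem:induction}}

The definition of $M_t$ and the inequality $\beta\le b$ give
\[
M_0\ge\frac m{\beta\theta},\qquad\beta M_{t-1}\le M_t^2,\qquad\theta^2M_t\ge b\ge\beta .
\]
Together with \eqref{eq:blocks}, these imply the following, for $t\ge1$ and $l\le i$. Each is checked by substituting the head and tail values of $u$.
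\begin{gather}
\frac\beta{s_i}\le\frac b{s_i}\lesssim u_{t,i},\qquad u_{0,i}\gtrsim\frac1\beta,\qquad u_{t,i+2}\asymp u_{t,i},\qquad\frac{(n_l/m)^2}{s_l}\lesssim\frac1{s_i},\label{eq:a}\\
\frac{n_l}m\sqrt{\frac{\beta u_{t,l}}{s_l}}\lesssim\frac{\sqrt{\beta M_t}}m\le\frac{\theta M_t}m\lesssim u_{t,i},\label{eq:b}\\
\frac{|U_i|}m\sqrt{\frac{\beta u_{t-1,i}}{s_i}}\lesssim\frac{\sqrt{\beta M_{t-1}}}{M_t}\,u_{t,i}\le u_{t,i}.\label{eq:c}
\end{gather}

We use induction on $t$ and then on $i$. For $i\in\{1,2\}$ we have $T(y_{t,i})\le6$ and $u_{t,i}\gtrsim1/P$. So the claim holds once $\Gamma$ exceeds a constant multiple of $P$.

Consider the call that produces $y_{t,i+2}$. Let $A=\{q,\dots,m\}$ with $q\in B_{i+1}$, so that $|A|\gtrsim s_i$. Write $\widehat C(y)=C(y)-C(w^*)$ for each comparison. Subtracting \eqref{eq:identity} at $w^*$ from \eqref{eq:G} shows that the vector in \eqref{eq:zeta} equals
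\[
\widehat C_{B_i,A}(y_{t,i})+\sum_{l<i}\frac{n_l}m\,\widehat C_{B_l,B_{l+1}}(y_{t,l})+\frac{|U_i|}m\,\widehat C_{U_i,B_i}(y_{t-1,i})+\kappa ,
\]
where $\kappa$ is the noise in $g_{t,i}$. When $t=1$, the last $\widehat C$ is replaced by $-C_{U_i,B_i}(w^*)$.

By Lemma~\ref{lem:fresh}, each anchor here is measurable with respect to the positions before the sets it compares. So Lemma~\ref{lem:compare} applies to every term. For the last term with $t=1$, we use its second bound and $u_{0,i}\gtrsim1/\beta$. By \eqref{eq:lambda} and \eqref{eq:sens}, $\E\|\kappa\|=\tO(b/s_i+\rho)$. Therefore \eqref{eq:zeta} holds with
\[
\zeta\lesssim\sqrt{\frac{\beta\bar T_{t,i}}{s_i}}+\sum_{l<i}\frac{n_l}m\sqrt{\frac{\beta\bar T_{t,l}}{s_l}}+\frac{|U_i|}m\sqrt{\frac{\beta\bar T_{t-1,i}}{s_i}}+\tO\Big(\frac b{s_i}+\rho\Big).
\]
In each square root use $\sqrt{\bar T}\le\sqrt\Gamma(\sqrt u+\sqrt\rho)$. The parts containing $u$ are each $O(\sqrt\Gamma\,u_{t,i})$, by \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} respectively. By \eqref{eq:a}, the parts containing $\rho$ are each $O(\sqrt{\Gamma\beta\rho/s_i})=O(\sqrt\Gamma(u_{t,i}+\rho))$.

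Lemma~\ref{lem:block} now gives $T(y_{t,i+2})\le\Gamma_0\sqrt\Gamma\,(u_{t,i+2}+\rho)$, where $\Gamma_0=\tO(1)$ does not depend on $\Gamma$, $t$ or $i$. Taking $\Gamma\ge\Gamma_0^2$ closes the induction. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Except with negligible probability, nothing is rescaled and $\|v_t\|\ge7/8$ for all $t$. Replace $\psi(s)$ by $hs-h^2/2$ in every gate. Since the shares of level $t-1$ sum to $2A_tv_t$, we obtain $L_S\ge\widetilde L$, where
\[
\widetilde L(w)=\text{const}+\sum_{t=1}^{k+1}\Big[\tfrac14(\|w_t\|-8h)_+^2-\ip{c_t}{w_t}\Big].
\]
Here $c_t=(\omega hA_t/m)\,v_t$ for $t\le k$, and $c_{k+1}=(\omega h^2K/m)\,\bar z$. The $t$-th bracket is minimized by a vector $w_t^\circ$ in the direction of $c_t$, of norm $8h+2\|c_t\|\le16h$. Thus $w^\circ\in\W$.

We check that every argument of $\psi$ is at least $h$ at $w^\circ$. First, $\ip{v_t}{w_t^\circ}\ge7h$, which settles $t=k$. Now let $0<t<k$. The vector $\xi_{t,j}-\bar\xi_t$ is independent of $v_{t+1}$, which determines $w^\circ_{t+1}$. Since $a\le h\sqrt D/\ln m$, we have $a|\ip{\xi_{t,j}-\bar\xi_t}{w^\circ_{t+1}}|\le h$ for all $t$ and $j$, except with negligible probability. By \eqref{eq:sizes}, the remaining part of $a\ip{g_{t,j}}{w^\circ_{t+1}}$ is at most $(2A_{t+1}/A_t)\cdot2\cdot16h\le h$. The argument is therefore at least $7h-4h-2h=h$.

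It follows that $L_S(w^\circ)=\widetilde L(w^\circ)$, so the excess risk of $w$ is at least $\widetilde L(w)-\widetilde L(w^\circ)$. Every bracket contributes a nonnegative amount to this difference. The last one contributes at least $8h\|c_{k+1}\|-\ip{c_{k+1}}{w_{k+1}}$. \qed

\subsection{Proof of Lemma~\ref{lem:delay}}

We use Chernoff bounds for hypergeometric variables~\cite{Hoeffding63}.

(a) Fix $t$, and write $N=N_{t-1}$, $\sigma=2A_t$ and $u=\lceil\theta_*N/2\rceil$. In the first $t(m-r)$ visits of the censored run, levels $t$ and above are never used. Level $t-1$ is used only in the last $m-r$ of these visits.

Reveal level $t-1$ lazily. When a row is first visited in that window, reveal whether it lies in $I_{t-1}$. If it does, give it the next unused share. The shares are exchangeable, so the distribution is unchanged. If fewer than $m-r$ distinct rows are visited, reveal further rows to reach that number. The number of members of $I_{t-1}$ among the other $r$ rows is hypergeometric. Its mean is at least $\theta_*N\ge K^2\ge d$, by \eqref{eq:sizes}. Except with negligible probability it is at least $u$. We may therefore stop the run if it asks for more than $N-u$ shares.

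The queries of the stopped run are determined by the algorithm's coins, the directions $v_1,\dots,v_{t-1}$, the levels below $t-1$, the membership indicators, and the first $N-u$ shares. Condition on all of these. Only the $N-u$ shares carry information about $v_t$. Hence $v_t$ is conditionally Gaussian with covariance at most $I/D$. By symmetry, its conditional mean is a multiple of the sum $Z$ of these shares. In each coordinate,
\[
\operatorname{Cov}(v_t,Z)=\frac{\sigma(N-u)}{ND},\qquad\operatorname{Var}(Z)\ge\frac{u(N-u)}{ND}.
\]
So the conditional mean is a centered spherical Gaussian whose coordinates have variance at most $\sigma^2/(uD)\le h^2/(4D)$, by \eqref{eq:sizes}. Its norm exceeds $h$ with negligible probability. When its norm is at most $h$, each query $w$ satisfies $\ip{v_t}{w_t}\ge2h$ with probability at most $e^{-h^2D/2}$.

For $t<k$, the shares of level $t$ are independent of these queries. Thus $a|\ip{g_{t,j}}{w_{t+1}}|\ge h$ has probability at most $2e^{-h^2D/(2a^2)}\le2e^{-(\ln^2m)/2}$. A union bound over the levels, the shares and the at most $km^2$ queries proves the first claim. On this event every omitted gate vanishes near the query point. By induction over the queries, the censored and true runs agree.

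(b) At most $kr$ visits remain, and $I_k$ has not been used before them. Reveal it lazily in the same way. The number of its rows that are visited is dominated by a hypergeometric variable of mean at most $krK/m\le2kb/\Lambda\le n_*/2$. It exceeds $n_*$ with probability at most $e^{-n_*/6}$. \qed

\subsection{Proof of Lemma~\ref{lem:reads}}

Write $x=\hat w_{k+1}$.

\noindent\textbf{Approximate Privacy.}
Let $\tilde x$ be the corresponding output of the censored run, which we abort with output $0$ if it asks for more than $n_*$ of the vectors $z_j$. By Lemma~\ref{lem:delay}, $x\ne\tilde x$ with negligible probability. List the vectors as $z^{(1)},\dots,z^{(K)}$ in the order in which this run reads them, with the unread ones last. Given $\mu$ they are i.i.d. Moreover $\tilde x$ is a function of the first $n_*$ of them and of independent randomness.

Let $Z_1,\dots,Z_n\in\{\pm1\}$ be i.i.d.\ with mean $s$, and let $H(s)=\E_sf(Z)$. Differentiation gives $\E_s[f(Z)\sum_i(Z_i-s)]=(1-s^2)H'(s)$. If $s$ is uniform on $[-1,1]$, integration by parts shows that this has mean $2\E[sH(s)]$. Applying this identity in each coordinate,
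\begin{equation}\label{eq:finger}
2\E\ip\mu{\tilde x}=\E\sum_{i\le n_*}\ip{z^{(i)}-\mu}{\tilde x}\le n_*\,\E\max_{j\in I_k}\ip{z_j-\mu}{\tilde x}.
\end{equation}
Condition on $I_k$ and fix $j\in I_k$. Replacing $z_j$ by an independent copy changes one row, and makes the output independent of $z_j$ given $\mu$. By privacy and Hoeffding's inequality,
\[
\Pr\big[\ip{z_j-\mu}x>\ln m/\sqrt D\big]\le e\cdot e^{-(\ln^2m)/2}+\delta .
\]
All the inner products are at most $2$. A union bound over $j$ therefore bounds \eqref{eq:finger} by $n_*\ln m/\sqrt D+2n_*K\delta$, plus a negligible term. The first term is at most $h$. The second is at most $2/m$, because $n_*\le K\le\sqrt m$. Hence $\E\ip\mu x\le h/2+O(1/m)\le h$.

\noindent\textbf{Pure Privacy.}
Fix the whole instance. Let $O$ be the set of rows of $I_k$ at which the true run makes a $k$-hot query. By Lemma~\ref{lem:delay}, $|O|\le n_*$ except with negligible probability over the instance and the coins.

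Let $S_V$ be the table in which $z_j$ is replaced by $0$ for all $j\notin V$. For fixed coins, if the run on $S$ has $O=V$, then the run on $S_V$ is identical. So for every event $E$, group privacy gives
\[
\Pr_S[x\in E,\ O=V]\le\Pr_{S_V}[x\in E]\le e^{\varepsilon|V|}\Pr_{S_\emptyset}[x\in E].
\]
Summing over the sets with $|V|\le n_*$ costs a factor of at most $(e(K+1))^{n_*}\le m^{n_*}\le e^{h^2D/16}$.

Take $E=\{x:\ip\mu x>h/2\}$ and average over the instance. The table $S_\emptyset$ is independent of $\mu$, so Hoeffding's inequality bounds the average of the last probability by $e^{-h^2D/8}$. Thus $\ip\mu x>h/2$ has negligible probability, and $\E\ip\mu x\le h$. \qed

\subsection{Proof of Theorem~\ref{thm:public}}

The relations \eqref{eq:theta} and the reduction to $k\le\lceil\log_2\log_2m\rceil$ hold with $b/\varepsilon$ in place of $b$.

\noindent\textbf{Upper Bound.}
Replace \eqref{eq:lambda} by $\lambda=(Q/\varepsilon)\max_p\Delta_p$. Then every position has $\varepsilon_p\le\varepsilon$, so the algorithm is private for each permutation. Take $\nu=4Q\tilde b/\varepsilon$, and use $b/\varepsilon$ in place of $b$ in $\theta_*$ and $M_t$. The noise terms in Lemmas~\ref{lem:block} and~\ref{lem:induction} become $\tO((b/\varepsilon)/s)$, and their proofs are otherwise unchanged. The proof of Lemma~\ref{lem:shuffle}(b) uses only $\max_p\varepsilon_p\le1$. The risk is therefore $\tO((b/\varepsilon+K_k(b/\varepsilon))/m)$.

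\noindent\textbf{Lower Bound.}
Condition on the schedule, which leaves a private $k$-pass algorithm. Use the instance of Section~\ref{sec:lower} with $b/\varepsilon$ in place of $b$. Take $n_*=\lfloor h\sqrt D/(2\varepsilon)\rfloor$ if $\delta>0$, and $n_*=\lfloor h^2D/(16\varepsilon)\rfloor$ if $\delta=0$. Lemmas~\ref{lem:gap} and~\ref{lem:delay} are unchanged, so it remains to prove Lemma~\ref{lem:reads}.

Condition also on $I_k$. The set $V$ of its rows that are visited after visit $k(m-r)$ is now fixed. Except with negligible probability, $|V|\le n_*$.

If $\delta=0$, then $\Pr_S[x\in E,\ O\subseteq V]\le e^{\varepsilon n_*}\Pr_{S_\emptyset}[x\in E]$, with no sum over sets. The earlier argument applies because $\varepsilon n_*\le h^2D/16$.

If $\delta>0$, the identity in \eqref{eq:finger} becomes $2\E\ip\mu{\tilde x}=\sum_{j\in V}\E\ip{z_j-\mu}{\tilde x}$. Let $x'$ be the output after $z_j$ is resampled, and let $X'=\ip{z_j-\mu}{x'}$. Then $\E X'=0$ and $\E|X'|\le D^{-1/2}$. Applying privacy to the positive and negative parts,
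\[
\E\ip{z_j-\mu}x\le\tfrac12(e^\varepsilon-e^{-\varepsilon})\E|X'|+4\delta\le2\varepsilon/\sqrt D+4\delta .
\]
Summing over $V$ gives $\E\ip\mu x\le h/2+O(1/m)\le h$. The proof of Theorem~\ref{thm:lower} now applies. \qed

\end{document}
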